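\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[algoruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{The Price of a Fixed Dictionary\\ in Deterministic Online Regression over Besov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many stored parameters a deterministic online learner must consult per prediction to compete with a ball of the Besov space $B^s_{pq}$ in dimension $d$, where $p<\infty$ and $\eps=s-d/p>0$. The wavelet algorithm of Liautaud, Gaillard and Wintenberger consults of order $\eps^{-1}\log T$. We consider all learners that, like theirs, read a set of at most $K$ registers determined by the input alone. The dictionary, the prediction rule and the update rule are arbitrary, but the register size and the number of registers rewritten per round are polylogarithmic in $T$. For $s\ge d/2$ we determine the optimal regret for every $K\le\log_2T$, up to logarithmic factors, under both the absolute and the square loss. For the absolute loss and $p\le2$ it is
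\[
T^{\frac12+\frac12(1+2\eps/d)^{-K}}.
\]
For $s<d/2$ our upper and lower exponents differ. In every case, regret within logarithmic factors of the minimax rate requires $K=\Omega(\eps^{-1}\log\log T)$, so no choice of dictionary removes the factor $1/\eps$. Data-dependent addressing does remove it: for convex Lipschitz losses and fixed $p<2$, an average of $O(\log\log T+\log(1+1/\eps))$ accesses per round is enough.
\end{abstract}

\section{Introduction}

In online regression \cite{CL06}, a learner receives inputs $x_1,\dots,x_T\in\X=[0,1)^d$ one at a time. At round $t$ it predicts $\hat f_t(x_t)\in\R$ and then observes a convex loss function $\ell_t$. Its regret against a function $f$ is
\begin{equation}\label{eq:regret}
R_T(f)=\sum_{t=1}^T\ell_t(\hat f_t(x_t))-\sum_{t=1}^T\ell_t(f(x_t)),
\end{equation}
and a regret bound must hold for every sequence of inputs and losses.

Liautaud, Gaillard and Wintenberger \cite{LGW25} gave constructive algorithms for the Besov spaces $B^s_{pq}$ with $s>d/p$. Their rates match the known lower bounds \cite{RS14,RS15} up to logarithms, so what remains to be improved is the cost. Their Algorithm~1 stores a wavelet expansion and, at each round, reads the coefficients of the wavelets whose support contains $x_t$. It uses of order $\eps^{-1}\log T$ levels, where $\eps=s-d/p$. The cost thus blows up at the threshold $s=d/p$, although the minimax rate does not depend on $p$.

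One could hope to avoid this with fewer levels, a redundant frame, hashed features, or a nonlinear way of combining coefficients. We prove that none of these removes the blow-up. Our model (Definition~\ref{def:local}) covers every deterministic learner that reads at most $K$ registers, chosen as a fixed function of $x_t$. When the register size and the number of writes per round are polylogarithmic, and $p<\infty$, we obtain the following, up to logarithmic factors in the regret.
\begin{itemize}
\item The regret is at least $T^{1-K\eps/d}$. For fixed $K$ it becomes almost linear as $\eps\to0$.
\item For $s\ge d/2$, which includes all $p\le2$, we find the optimal exponent for every $K\le\log_2T$, for both the absolute and the square loss (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Unlike the minimax exponent, it depends on $p$. It is attained by $K$ nested grids tuned to $(s,p)$.
\item Reaching the minimax rate requires $K=\Omega(\eps^{-1}\log\log T)$. For $s>d/2$ we find the exact leading constant. At $s=d/2$ the requirement rises to $\Theta(\log T/\log\log T)$ (Corollary~\ref{cor:levels}).
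\end{itemize}
The obstruction is the fixed dictionary itself. For convex Lipschitz losses and $p<2$, a learner that uses stored data to decide where to read pays only an additive $O(\log(1+1/\eps))$ (Theorem~\ref{thm:adaptive}).

\paragraph{Chaining and wavelet methods.}
Gaillard and Gerchinovitz \cite{GG15} obtained optimal square-loss regret over H\"older balls by aggregating at a coarse scale and linearizing at all finer scales. Parameter-free and locally adaptive versions appear in \cite{LGW25a,LGW25}, and \cite{LGW26} carries the wavelet approach to batch estimation. Our upper bounds follow this line and differ mainly in the placement of the scales. The lower bounds of Rakhlin and Sridharan \cite{RS14,RS15} apply to unrestricted learners, and so do not say how many scales are needed. To our knowledge, no published bound does.

\paragraph{Learning under resource constraints.}
Lower bounds on total memory are known for prediction with experts \cite{SWXZ22,PR23} and for one-pass nonparametric estimation \cite{QL22}. Time lower bounds are known in oracle models \cite{HK16}. In our model total memory and computation are unlimited. The closest argument is the one-dimensional adversary of Chen, Yu, Lawrence and Karbasi \cite{CYLK20} for learners that switch rarely. We run a version of it on many cubes at once.

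\paragraph{Non-adaptive data structures.}
Our learners are cell-probe data structures with non-adaptive queries. Lower bounds for non-adaptive predecessor search were proved in \cite{BBK17,NR18}, the latter using sunflowers. To obtain exact exponents we use spread families \cite{ALWZ21}, extracted by greedy peeling as in \cite{KZ24}, together with cell sampling \cite{KT00,PTW10}. The new steps are to align the spread families of an arbitrary dictionary with dyadic cubes, and to convert them into regret against one fixed Besov function. Table~\ref{tab:results} summarizes the simplest case.

\begin{table}[htbp]
\centering\small
\caption{Convex Lipschitz losses, fixed $p<2$, $\eps=s-d/p\le1$. Logarithmic factors in the regret are omitted.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Result}&\textbf{Addressing}&\textbf{Registers read per round}&\textbf{Regret}\\
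\midrule
\cite{RS15}&any&unlimited&$\sqrt T$ (lower bound)\\
\cite[Alg.~1]{LGW25}&fixed&$O(\eps^{-1}\log T)$&$\sqrt T$\\
Theorems~\ref{thm:lower}, \ref{thm:upper}&fixed&$K$&$T^{\frac12+\frac12(1+2\eps/d)^{-K}}$ (optimal)\\
Corollary~\ref{cor:levels}&fixed&$\sim\log\log T/\log(1+2\eps/d)$ (optimal)&$\sqrt T$\\
Theorem~\ref{thm:adaptive}&data-dependent&$O(\log\log T+\log(1/\eps))$ on average&$\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Context and notation.}
We fix $1\le p<\infty$, $1\le q\le\infty$, $s>d/p$ and an integer $S>s$, and put
\[
\eps=s-d/p,\qquad\alpha=s/d,\qquad\beta=\eps/d=\alpha-1/p,\qquad L=\lceil\log_2T\rceil .
\]
Constants $C,C_1,T_0$ depend only on $s,p,d,S$ and the wavelet basis, and $C$ may change between occurrences. We always assume $T\ge T_0$. We write $\D_j$ for the dyadic subcubes of $\X$ of side $2^{-j}$, and call $j$ their depth.

We treat two settings. In the \emph{convex case}, the losses are convex and $1$-Lipschitz on $\R$; our lower bounds use only the absolute loss $|\hat y-y_t|$. In the \emph{square case}, $\ell_t(\hat y)=(\hat y-y_t)^2$ with $|y_t|\le1$. The minimax exponents are, respectively,
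\[
r_\infty=\max\{\tfrac12,\,1-\alpha\}\qquad\text{and}\qquad r_\infty=\max\{\tfrac1{1+2\alpha},\,1-\alpha\}.
\]

\section{Background and computational model}

\paragraph{Besov balls.}
Take a compactly supported orthogonal wavelet basis of $L^2(\R^d)$ of class $C^S$ with $S$ vanishing moments. Write $f=\sum_{j\ge0}\sum_k\gamma_{j,k}\psi(2^j\cdot-k)$, where $k$ also encodes the type of the wavelet and level $0$ includes the scaling functions. With this normalization,
\[
\|f\|_{B^s_{pq}}=\big\|\big(2^{j\eps}\|\gamma_{j,\cdot}\|_p\big)_{j\ge0}\big\|_q .
\]
The comparator class $\F$ consists of the restrictions to $\X$ of the functions with $\|f\|_{B^s_{pq}}\le1$ and $\|f\|_\infty\le1$.

For $f\in\F$ and a cube $Q$, let $P_Q$ be a best uniform approximation of $f$ on $Q$ by a polynomial of degree less than $S$, and let $E(Q)$ be its error. Then $E(Q)\le1$, $|P_Q|\le2$ on $Q$, and $E(Q')\le E(Q)$ for $Q'\subset Q$. For $\phi\in C_c^S((0,1)^d)$, let $\phi_Q$ be $\phi$ translated and dilated to $Q$. The next facts are standard; Appendix~\ref{app:lemmas} gives proofs.

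\begin{lemma}\label{lem:besov}
(i) There is $C_1\ge1$ such that $\big(\sum_{Q\in\D_j}E(Q)^p\big)^{1/p}\le C_12^{-j\eps}$ for all $f\in\F$ and $j\ge0$.

(ii) If $\M\subset\D_j$ has $m$ elements and $|c_Q|\le h$, then $\|\sum_{Q\in\M}c_Q\phi_Q\|_{B^s_{pq}}\le C\|\phi\|_{C^S}\,h\,2^{j\eps}m^{1/p}$.
\end{lemma}

\paragraph{Learners with a fixed dictionary.}
The model restricts only which registers a prediction may read and how fast they may change.

\begin{defi}[Local learner]\label{def:local}
Let $K\ge1$ and $b\ge\max\{K,L\}$ be integers. A \emph{$(K,b)$-local learner} has a countable set $\Lambda$ of $b$-bit registers and a measurable map $x\mapsto\Gamma(x)\subset\Lambda$ with $|\Gamma(x)|\le K$. If $c_{\lambda,t}$ is the content of register $\lambda$ at round $t$, its predictor is
\[
\hat f_t(x)=\Phi_t\big(x,(c_{\lambda,t})_{\lambda\in\Gamma(x)}\big).
\]
The map $\Gamma$, the functions $\Phi_t$ and the initial contents are arbitrary but fixed before the game. After each round the learner overwrites at most $b$ registers. Their addresses and new contents may be any deterministic function of the whole past.
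\end{defi}

Algorithm~1 of \cite{LGW25}, run with $b$-bit coefficients, is local with $K=O(JS^d)$, where $J$ is its number of levels. In general, the set of inputs that read a given register need not resemble a cube, and the learner may update registers it did not read.

\paragraph{The exponents.}
Suppose we aim at regret $T^r$ and have a grid of $T^a$ cubes. The next grid may have $T^{F_r(a)}$ cubes, where
\begin{equation}\label{eq:F}
F_r(a)=\begin{cases}
2r-1+(1+2\beta)a&\text{convex, }p\le2,\\
\max\{2r-1+2\alpha a,\ 1-p(1-r)+\alpha pa\}&\text{convex, }p>2,\\
\max\{r,\ r-\frac p2(1-r)+\alpha pa,\ 2r-1+(1+2\beta)a\}&\text{square, }p\le2,\\
\max\{r,\ 2r-1+2\alpha a,\ 1-p(1-r)+\alpha pa\}&\text{square, }p>2.
\end{cases}
\end{equation}
To see where this comes from, place $T^\mu$ bumps on the grid. By Lemma~\ref{lem:besov} they may have height $h=T^{-\beta a-\mu/p}$. In the square case we also cap $h$ at $T^{(r-1)/2}$, below which the curvature of the loss is negligible. A learner that needs $n$ rounds to react to these bumps suffers regret $h\sqrt{nT}$. This equals $T^r$ when $n=T^{\sigma_r(a,\mu)}$, where
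\begin{equation}\label{eq:sigma}
\sigma_r(a,\mu)=\begin{cases}2r-1+2\beta a+2\mu/p&\text{convex,}\\ \max\{r,\ 2r-1+2\beta a+2\mu/p\}&\text{square.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:F}
Let $G_r(a)=F_r(a)-a$. For $r_\infty\le r\le1$ and $0\le a\le(1-r)/\beta$,
\begin{equation}\label{eq:G}
G_r(a)=\min\{\sigma_r(a,\mu)-\mu:\ 0\le\mu\le a,\ \sigma_r(a,\mu)\le1\}.
\end{equation}
For each $K\ge1$, the equation $\beta F_r^K(0)=1-r$, where $F_r^K$ is the $K$-th iterate, has a unique solution $r=r_K$ in $(r_\infty,1)$.
\end{lemma}

In the convex case with $p\le2$, summing a geometric series gives
\[
r_K=\tfrac12+\tfrac12(1+2\eps/d)^{-K}.
\]

\section{Optimal regret with a fixed dictionary}

\subsection{A lower bound for every dictionary}

Our main result is the following.

\begin{theorem}[Lower bound for local learners]\label{thm:lower}
Let $1\le p<\infty$, $1\le q\le\infty$ and $s>d/p$, and consider either the absolute or the square loss. Put
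\[
\underline r_K=\begin{cases}r_K&\text{if }s\ge d/2,\\ 1-\frac sd+\frac1p\big(\frac d{sp}\big)^{K-1}&\text{if }s<d/2.\end{cases}
\]
For every $T\ge T_0$ and every $(K,b)$-local learner, there are inputs $x_t\in\X$, labels $y_t\in\{-1,1\}$ and $f\in\F$ such that
\[
R_T(f)\ge b^{-C}\,T^{\underline r_K}.
\]
The constants $C$ and $T_0$ do not depend on $K$ or $b$. In all cases $\underline r_K\ge1-K\eps/d$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It first finds, in any dictionary, many cubes on which the registers are of two kinds. Those of the first kind are shared by too many cubes to store one bit for each. Those of the second kind are so scattered that a small random sample of them answers some query in almost every cube. An encoding argument then gives a sign pattern that the learner cannot produce without many writes. The adversary plays such patterns in successive blocks.

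\subsection{Algorithm: chaining on $K$ grids}

Let $r=r_K$ and $a_k=F_r^k(0)$. For $0\le k\le K$, let $\Pc_k$ be the dyadic grid with $N_k\in[T^{a_k},2^dT^{a_k})$ cubes. Each cube of each $\Pc_k$, $k\ge1$, has one register. It holds a polynomial $Z_Q$ of degree less than $S$, written in the monomials of the coordinates that map $Q$ to $[0,1)^d$. Each coefficient is learned by its own copy of the following parameter-free rule, of the kind used in \cite{CO18,LGW25}.

\begin{lemma}\label{lem:scalar}
For any radius $H>0$ there is an online rule with iterates $|w_t|\le LH$ such that, for all $n\le T$, $g_1,\dots,g_n\in[-1,1]$ and $|c|\le H$,
\[
\textstyle\sum_{t\le n}g_t(w_t-c)\le CL|c|\sqrt n+CH/T^2 .
\]
\end{lemma}

In the convex case $H$ is a large constant and we set $v_t=0$ in Algorithm~\ref{alg:grids}.

\paragraph{The square case.}
Here $H=C\tau$ with $\tau=T^{(r-1)/2}$, and we add a coarse predictor $v_t$ obtained by context-tree weighting \cite{WST95}. Draw a random piecewise polynomial as follows. Start from the cubes of $\Pc_1$. A cube of $\Pc_k$ with $k<K$ is replaced, with probability $1/2$, by its subcubes in $\Pc_{k+1}$, and so on. On each final cube, draw uniformly from a $1/T$-net, of size $T^{O(1)}$, of the polynomials of degree less than $S$ that are bounded by $2$ there. Then $v_t$ is the exponentially weighted average with this prior, learning rate $1/72$, the square loss, and the modified labels
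\[
\tilde y_t=2y_t-v_t(x_t).
\]

\begin{algorithm}[H]
\caption{Chaining on $K$ grids, round $t$}\label{alg:grids}
Let $Q_k\in\Pc_k$, $1\le k\le K$, be the cubes that contain $x_t$\;
Predict $v_t(x_t)+z_t$, where $z_t=\sum_{k=1}^KZ_{Q_k}(x_t)$\;
Take $g_t\in\partial\ell_t(z_t)$ in the convex case and $g_t=(v_t(x_t)-y_t)/3$ in the square case\;
Update each coefficient of each $Z_{Q_k}$, with gradient $g_t$ times the value of its monomial at $x_t$\;
In the square case, update the exponential weights with $(x_t,\tilde y_t)$\;
\end{algorithm}

\subsection{Regret analysis and the number of levels}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le p<\infty$, $1\le q\le\infty$, $s>d/p$ and $1\le K\le L$. In both the convex and the square case, Algorithm~\ref{alg:grids}, with rounded register contents, is a $(K,CL)$-local learner. On every sequence it satisfies
\[
R_T(f)\le CL^4\,T^{r_K}\qquad\text{for all }f\in\F.
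\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $s\ge d/2$ and polylogarithmic $b$, the two theorems match up to logarithmic factors: nested grids are as good as any dictionary.

\begin{cor}[Levels needed for the minimax rate]\label{cor:levels}
Fix an integer $A\ge5$. Let $K^*$ be the least $K$ for which some $(K,L^A)$-local learner guarantees regret at most $L^AT^{r_\infty}$ against $\F$. As $T\to\infty$, with $p<\infty$ and $s>d/p$ fixed, the following hold.
\begin{enumerate}
\item If $s>d/2$, then $K^*\sim\log\log T/\log\kappa$. Here $\kappa=\min\{2s/d,\,1+2\eps/d\}$ in the convex case and $\kappa=\min\{p,2\}\,s/d$ in the square case.
\item If $s=d/2$, then $K^*=\Theta(\log T/\log\log T)$.
\item If $s<d/2$, then
$\displaystyle\frac{1-o(1)}{\log(sp/d)}\le\frac{K^*}{\log\log T}\le\frac{1+o(1)}{\log(sp/d)}+\frac{1}{\log(d/2s)}$.
\end{enumerate}
In all cases $K^*\ge(1-o(1))\,\dfrac{d}{\max\{p,2\}\,\eps}\,\ln\ln T$.
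\end{cor}

\paragraph{Consequences for the wavelet algorithm.}
For known $(s,p)$ with $s\ne d/2$, the factor $\log T$ in the number of levels of \cite{LGW25} can be lowered to $\log\log T$ and no further, and the factor $1/\eps$ must stay. A local learner whose guarantee covers $s=d/2$, as theirs does for suitable input parameters, can save at most a factor of order $\log\log T$.

\section{Beyond fixed dictionaries}

We now let the address of each register read depend on the contents already read in that round. The rest of Definition~\ref{def:local} is unchanged, and we count accesses on average over the $T$ rounds. Averaging would not help a fixed dictionary, since the inputs may all lie where $|\Gamma(x)|$ is largest.

\subsection{Algorithm: grids refined by the inputs}

Let $p<2$, $J=\lceil L/\min\{\eps,1\}\rceil$ and $K=\lceil\log L/\log(2/p)\rceil$. For $1\le k\le K$, let $N_k$ be the largest power of $2^d$ not exceeding $\min\{2^{(2/p)^k},\,T/(2^dJ)\}$.

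The partition $\Pc_k$ starts as the grid with $N_k$ cubes. Each of its cubes counts the inputs received since the cube was created. When the count reaches $\lceil T/N_k\rceil$, the cube is replaced by its $2^d$ children, unless its depth is $J$. This is an online form of the equal-mass partitions of Birman and Solomyak \cite{BS67}. We keep $\Pc_0=\{\X\}$. We run the convex case of Algorithm~\ref{alg:grids} on these partitions, with one polynomial for each triple $(k,Q_{k-1},Q_k)$.

\subsection{Regret and cost}

\begin{theorem}[Data-dependent addressing]\label{thm:adaptive}
Let $1\le p<2$, $1\le q\le\infty$ and $s>d/p$. For convex $1$-Lipschitz losses, this learner satisfies $R_T(f)\le CL^3\sqrt T$ for all $f\in\F$. It uses registers of $CL$ bits, and the average number read or written per round is at most
\[
C_p\big(\log\log T+\log(1+1/\eps)\big),
\]
where $C_p$ depends only on $p$.
\end{theorem}

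The proof is in Appendix~\ref{app:adaptive}. For example, take $d=p=1$ and $s=1+\eps$. For regret $\sqrt T$ up to logarithms, every fixed dictionary needs at least $(1-o(1))\ln\ln T/(2\eps)$ reads. In Theorem~\ref{thm:adaptive} the coefficient of $\log\log T$ is an absolute constant.

\section*{Conclusion and perspectives}

The integrability index $p$ does not affect the minimax rate, but it governs the cost of reaching that rate with a fixed dictionary. Several questions remain. For $s<d/2$ our exponents do not match, because the optimal ratios $N_{k+1}/N_k$ first decrease while our lower bound needs them to be nondecreasing. We do not treat randomized learners facing sequences fixed in advance. Finally, one register may hold a whole polynomial, so our results concern the number of levels and leave open whether the factor $S^d$ in \cite{LGW25} is needed.

{\small
\begin{thebibliography}{99}
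\bibitem{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 2021.
\bibitem{BS67} M.~Sh.~Birman and M.~Z.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik}, 1967.
\bibitem{BBK17} J.~Boninger, J.~Brody and O.~Kephart. Non-adaptive data structure bounds for dynamic predecessor. \emph{FSTTCS}, 2017.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CYLK20} L.~Chen, Q.~Yu, H.~Lawrence and A.~Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. \emph{NeurIPS}, 2020.
\bibitem{CO18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{GG15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
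\bibitem{HK16} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.
\bibitem{KW97} J.~Kivinen and M.~K.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 1997.
\bibitem{KZ24} A.~Kupavskii and D.~Zakharov. Spread approximations for forbidden intersections problems. \emph{Advances in Mathematics}, 2024.
\bibitem{LGW25a} P.~Liautaud, P.~Gaillard and O.~Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. \emph{ALT}, 2025.
\bibitem{LGW25} P.~Liautaud, P.~Gaillard and O.~Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741, revised version, 2025.
\bibitem{LGW26} P.~Liautaud, P.~Gaillard and O.~Wintenberger. High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747, 2026.
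\bibitem{NR18} S.~Natarajan Ramamoorthy and A.~Rao. Lower bounds on non-adaptive data structures maintaining sets of numbers, from sunflowers. \emph{CCC}, 2018.
\bibitem{PTW10} R.~Panigrahy, K.~Talwar and U.~Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
\bibitem{PR23} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. \emph{FOCS}, 2023.
\bibitem{QL22} M.~Quan and Z.~Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022.
\bibitem{RS14} A.~Rakhlin and K.~Sridharan. Online nonparametric regression. \emph{COLT}, 2014.
\bibitem{RS15} A.~Rakhlin and K.~Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.
\bibitem{SWXZ22} V.~Srinivas, D.~P.~Woodruff, Z.~Xu and S.~Zhou. Memory bounds for the experts problem. \emph{STOC}, 2022.
\bibitem{W83} D.~E.~Willard. Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. \emph{Information Processing Letters}, 1983.
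\bibitem{WST95} F.~M.~J.~Willems, Y.~M.~Shtarkov and T.~J.~Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Transactions on Information Theory}, 1995.
\end{thebibliography}}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a $(K,b)$-local learner. Since $b\ge L$ and $T\ge T_0$, we may assume that $b$ exceeds any given constant.

The \emph{core} of a cube is the concentric cube whose side is smaller by the factor $1-2b^{-3}$. Fix $\phi\in C_c^S((0,1)^d)$ with $0\le\phi\le1$, equal to $1$ on the core of the unit cube, and with $\|\phi\|_{C^S}\le Cb^{3S}$.

\paragraph{Step 1: Choice of scales.}
Let $r=\underline r_K\in(r_\infty,1)$. We choose $a_0\ge0$ so that the orbit $a_{k+1}=F_r(a_k)$ satisfies
\begin{equation}\label{eq:orbit}
a_0\le a_1\le1,\qquad G_r\text{ is nondecreasing on }[a_0,\infty),\qquad\beta a_K=1-r .
\end{equation}
\begin{itemize}
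\item \emph{Convex case, $\alpha\ge1/2$.} Take $a_0=0$. Then $a_1=2r-1$, and all slopes in \eqref{eq:F} are at least $1$.
\item \emph{Square case, $\alpha\ge1/2$.} Take $a_0=(1-r)/(2\alpha)\le r$. At $a_0$ the second term of the maximum in \eqref{eq:F} equals $r$ and the third is at most $r$. So $a_1=r=F_r(0)$, and hence $a_K=F_r^K(0)$. On $[a_0,\infty)$ the constant term can be dropped, and the other slopes are at least $1$.
\item \emph{Either case, $\alpha<1/2$.} Here $p>2$. Take $a_0=(1-r)/\alpha\le1$. Both nonconstant terms equal $1$ at $a_0$. So $a_1=1$, and for $a\ge a_0$ we have $F_r(a)-1=p(r-r_\infty)+\alpha p(a-1)$, with $\alpha p=1+p\beta>1$. It follows that $\beta a_K=\beta+(r-r_\infty)((\alpha p)^{K-1}-1)$. This equals $1-r$ because $r-r_\infty=p^{-1}(\alpha p)^{-(K-1)}$.
\end{itemize}
The orbit is nondecreasing. By \eqref{eq:G}, $G_r(a_k)\le1$ for $k\le K$. Hence $a_K\le K$, which gives $r\ge1-K\beta$.

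Let $N_0$ be the least power of $2^d$ with $N_0\ge T^{a_0}$, and put $N_k=N_0T^{a_k-a_0}$. The ratios
\[
\nu_k=N_{k+1}/N_k=T^{G_r(a_k)},\qquad0\le k\le K,
\]
are nondecreasing by \eqref{eq:orbit}.

\paragraph{Step 2: Structure of an arbitrary dictionary.}
Say that a set $A\subset\X$ of positive volume is \emph{$\nu$-spread with kernel $B\subset\Lambda$} if $B\subset\Gamma(x)$ for all $x\in A$ and, for $x$ uniform in $A$,
\[
\PP\big(D\subset\Gamma(x)\big)\le\nu^{-|D|}\qquad\text{for every finite }D\subset\Lambda\setminus B .
\]

\begin{lemma}\label{lem:structure}
There are $k\in\{0,\dots,K\}$ and a depth $j$, with $N=2^{jd}\in[N_0,b^8N_k]$, such that $\D_j$ contains at least $N/b^7$ disjoint groups of $b^3$ cubes with the following property. The core of each of these cubes $Q$ contains a $(\nu_k/b^{10})$-spread set $A_Q$, and within a group these sets have the same kernel.
\end{lemma}

\begin{proof}
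\emph{Peeling.} Treat each cube $Q_0$ of the grid with $N_0$ cubes separately. Let $W$ be the set of points of $Q_0$ that lie in the core of every dyadic subcube of $Q_0$ of depth at most $b^2$ containing them. Then $\vol(W)\ge(1-2d(b^2+1)b^{-3})/N_0\ge3/(4N_0)$.

While $\vol(W)\ge1/(4N_0)$, do the following. Choose $B\subset\Lambda$ with $|B|\le K$, of maximal size, such that
\[
V=\{x\in W:B\subset\Gamma(x)\}\quad\text{satisfies}\quad\vol(V)\ge\frac1{4N_{|B|}} .
\]
The empty set qualifies, so $B$ exists. Call $V$ a \emph{piece} with kernel $B$, and remove it from $W$. The process ends after finitely many steps, and the pieces from all cubes $Q_0$ have total volume at least $1/2$.

Let $k=|B|$ and let $D\subset\Lambda\setminus B$ be nonempty. If $k+|D|\le K$, maximality of $B$ and monotonicity of the ratios give
\begin{equation}\label{eq:spread}
\vol\{x\in V:D\subset\Gamma(x)\}\le\frac1{4N_{k+|D|}}\le\nu_k^{-|D|}\vol(V).
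\end{equation}
If $k+|D|>K$, the set on the left is empty.

\emph{Cutting.} Cut each piece $V$ along the maximal dyadic cubes $Q\subset Q_0$ with $\vol(Q\cap V)\le b^{-7}\vol(V)$. Call the sets $Q\cap V$ \emph{fragments}. The parent of such a cube meets $V$ in volume more than $b^{-7}\vol(V)\ge1/(4b^7N_k)$. So the depth $j$ of $Q$ satisfies
\[
N_0<2^{jd}\le2^{d+2}b^7N_k\le b^8N_k .
\]
Since $N_k\le2^dT^{1/\beta}$, we get $j\le b^2$. In particular, every fragment lies in the core of its cube.

At each depth there are fewer than $b^7$ such parents, so $V$ has at most $2^db^9$ fragments. Discard those of volume less than $b^{-10}\vol(V)$. This removes at most half of $V$. By \eqref{eq:spread}, each remaining fragment is $(\nu_k/b^{10})$-spread with kernel $B$.

\emph{Grouping.} The remaining fragments have total volume at least $1/4$, and there are at most $2b^3$ pairs $(k,j)$. Keep only the fragments of one pair $(k,j)$ whose total volume is at least $1/(8b^3)$.

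As long as some piece has $b^3$ kept fragments in unused cubes, make these cubes a group, take the fragments as the sets $A_Q$, and mark the cubes as used. At the end, the kept fragments of a piece $V$ in unused cubes have volume at most $b^3b^{-7}\vol(V)$. The used cubes therefore have volume at least $1/(8b^3)-b^{-4}\ge b^{-4}$. So there are at least $N/b^4$ of them, forming at least $N/b^7$ groups.
\end{proof}

In Steps 3 and 4, $\M$ is a nonempty union of these groups with $m=|\M|\le b^3T$ cubes, $\nu=\nu_k/b^{10}$, and $n$ is an integer with
\begin{equation}\label{eq:n}
1\le n\le T,\qquad n-1\le m\nu/b^5 .
\end{equation}

\paragraph{Step 3: A sign pattern that is out of reach.}
For a memory state $\mathbf c=(c_\lambda)_{\lambda\in\Lambda}$, write $\Phi_t(x,\mathbf c)$ for the resulting prediction.

\begin{lemma}\label{lem:pattern}
Let $\mathcal A\subset\M$ with $|\mathcal A|\ge m/2$, let $\theta\in\R^{\mathcal A}$, and let $\mathbf c$ be a memory state. There is $u\in\{-1,1\}^{\mathcal A}$ with the following property. For every $t\le T$ and every state $\mathbf c'$ that differs from $\mathbf c$ in at most $(n-1)b$ registers, there are $Q\in\mathcal A$ and $x\in A_Q$ with
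\[
u_Q\big(\Phi_t(x,\mathbf c')-\theta_Q\big)\le0 .
\]
\end{lemma}

\begin{proof}
Suppose not. Then each $u$ has a time $t_u$ and such a state $\mathbf c_u$ for which $\Phi_{t_u}(\cdot,\mathbf c_u)-\theta_Q$ has sign $u_Q$ on all of $A_Q$, for every $Q\in\mathcal A$. We use this to compress $u$.

Let $\Sigma\subset\Lambda$ contain each register independently with probability $\rho=\min\{1,b^2/\nu\}$. For $x\in A_Q$, let $D_x$ be $\Gamma(x)$ minus the kernel of $A_Q$. Call $Q$ \emph{resolved} if $D_x\subset\Sigma$ for some $x\in A_Q$.

If $\rho=1$, every cube is resolved. Otherwise let $x,x'$ be independent and uniform in $A_Q$, and put $X=\E_x[\rho^{-|D_x|}\mathbf 1\{D_x\subset\Sigma\}]$. Then $\E X=1$, and by spreadness
\[
\E X^2=\E_{x,x'}\,\rho^{-|D_x\cap D_{x'}|}\le\E_x\sum_{D\subset D_x}(\rho\nu)^{-|D|}\le(1+b^{-2})^K\le1+2/b .
\]
By Chebyshev's inequality, $Q$ is unresolved with probability at most $\PP(X=0)\le2/b$.

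Given $\Sigma$, fix in each resolved cube a point $x_Q\in A_Q$ with $D_{x_Q}\subset\Sigma$, and list the at most $Km$ registers of the sets $D_{x_Q}$. These choices do not depend on $u$. Encode $u$ by:
\begin{itemize}
\item the time $t_u$, in $b$ bits;
\item the contents in $\mathbf c_u$ of the $m/b^3$ kernels, in at most $m/b$ bits;
\item for each listed register where $\mathbf c_u$ differs from $\mathbf c$, a continuation bit, its position in the list and its content, in at most $4b$ bits; then one stop bit;
\item the signs $u_Q$ of the unresolved cubes.
\end{itemize}
The first three items determine $\Phi_{t_u}(x_Q,\mathbf c_u)$, and hence $u_Q$, for every resolved $Q$. So for each $\Sigma$ this is a prefix-free code, and its mean length over uniform $u$ is at least $|\mathcal A|\ge m/2$.

On the other hand, all listed registers belong to $\Sigma$. For fixed $u$, the mean length over $\Sigma$ is therefore at most
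\[
b+\frac mb+4b\cdot(n-1)b\rho+1+\frac{2m}b\le\frac{8m}b<\frac m2,
\]
by \eqref{eq:n} and $m\ge b^3$. This is a contradiction.
\end{proof}

\paragraph{Step 4: From unreachable patterns to regret.}
The patterns change between blocks, whereas the comparator must be one function. Moving thresholds, as in \cite{CYLK20}, reconcile the two.

\begin{lemma}\label{lem:attack}
For every $h>0$ there are inputs, labels $y_t\in\{-1,1\}$ and $f=\sum_{Q\in\M}c_Q\phi_Q$ with $|c_Q|\le h$ such that
\[
\mathrm{Lin}:=\sum_{t=1}^Ty_t\big(f(x_t)-\hat f_t(x_t)\big)\ge\frac{h\sqrt{nT}}{12}.
\]
\end{lemma}

\begin{proof}
Put $M=\lfloor T/n\rfloor$, $\delta=h/(4\sqrt M)$ and $\eta=mh/(4n\sqrt M)$. Each $Q\in\M$ has a threshold $\theta_Q$, initially $0$, and is \emph{active} while $|\theta_Q|\le h/2$. The adversary plays blocks of $n$ rounds. It stops after $M$ blocks, or earlier if fewer than $m/2$ cubes are active.

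At the start of a block it takes $u$ from Lemma~\ref{lem:pattern}, for the active cubes, their thresholds and the current memory. At each round of the block, at most $(n-1)b$ registers have changed since then. So it can play a point $x_t\in A_Q$, with $Q$ active, such that $u_Q(\hat f_t(x_t)-\theta_Q)\le0$. It gives the label $y_t=u_Q$. At the end of the block it adds to $\theta_Q$ the sum of the labels played in $Q$, multiplied by $\eta$, and clips the result to $[-h,h]$.

Let $c_Q$ be the final threshold; this defines $f$. In the remaining rounds the adversary plays any input, with a label that makes the term of $\mathrm{Lin}$ nonnegative.

Fix $Q$ and drop it from the notation. Let $\theta_1=0,\theta_2,\dots,\theta_I$ be its thresholds in the $I\le M$ blocks in which it is active, and let $\theta_{I+1}=c$. Put $e_i=\theta_{i+1}-\theta_i$. Let $Y_i$ be the sum of its labels in block $i$, so that $|Y_i|$ is the number of rounds of that block played in $Q$. Since $f=c$ on $A_Q$, these rounds contribute at least $Y_i(c-\theta_i)$ to $\mathrm{Lin}$. We claim that
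\[
Y_i(c-\theta_i)-\delta|Y_i|\ge\frac{e_i(c-\theta_i)-\delta|e_i|}\eta .
\]
Without clipping, $e_i=\eta Y_i$ and equality holds. With clipping, $i=I$ and $e_i=c-\theta_i$. Then $e_i$ has the sign of $Y_i$, $|e_i|\ge h/2\ge\delta$ and $|Y_i|\ge|e_i|/\eta$, which proves the claim.

Now use $\sum_ie_i(c-\theta_i)=\frac12(c^2+\sum_ie_i^2)$ and $\frac12e_i^2-\delta|e_i|\ge-\frac12\delta^2$. If $M'$ blocks were played, summing over $i$ and $Q$ gives
\[
\mathrm{Lin}\ge\delta nM'+\frac1{2\eta}\sum_Qc_Q^2-\frac{mM\delta^2}{2\eta}.
\]
The subtracted term equals $hn\sqrt M/8$. If $M'=M$, the first term is $hn\sqrt M/4$. Otherwise $\sum_Qc_Q^2\ge mh^2/8$, and the second term is at least $hn\sqrt M/4$. So $\mathrm{Lin}\ge hn\sqrt M/8$, and $M\ge T/(2n)$ concludes the proof.
\end{proof}

\paragraph{Step 5: Choice of parameters and conclusion.}
Take $k$ and $N$ from Lemma~\ref{lem:structure}, and put $a=\min\{\log_TN,\,a_k\}$. Then $a\in[a_0,a_k]$ and $T^a\le N\le b^9T^a$. Let $\mu\in[0,a]$ attain the minimum in \eqref{eq:G}, and write
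\[
\sigma=\sigma_r(a,\mu)=\mu+G_r(a)\le1 .
\]
By \eqref{eq:orbit}, $0\le G_r(a)\le G_r(a_k)$. In particular $\mu\le1$.

Let $\M$ consist of $\lceil T^\mu/b^7\rceil$ groups, which is possible because $T^\mu\le N$. Then $T^\mu/b^4\le m\le b^3T^\mu$ and
\[
m\nu/b^5\ge T^{\mu+G_r(a_k)}/b^{19}\ge T^\sigma/b^{19}.
\]
So $n=\lceil T^\sigma/b^{20}\rceil$ satisfies \eqref{eq:n}. Apply Lemma~\ref{lem:attack} with
\[
h=b^{-C_2}\,T^{r-(1+\sigma)/2},\qquad C_2=3S+9\beta+12 .
\]
By \eqref{eq:sigma}, $h\le b^{-C_2}T^{-\beta a-\mu/p}$. Hence $\|f\|_\infty\le1$, and Lemma~\ref{lem:besov}(ii) gives
\[
\|f\|_{B^s_{pq}}\le Cb^{3S}hN^\beta m^{1/p}\le Cb^{3S+9\beta+3-C_2}\le1 .
\]
Thus $f\in\F$, and $\mathrm{Lin}\ge b^{-C_2-11}T^r$.

For the absolute loss, $|\hat y-y_t|\ge1-y_t\hat y$, with equality when $|\hat y|\le1$. So $R_T(f)\ge\mathrm{Lin}$.

For the square loss, expanding the squares gives $R_T(f)\ge2\,\mathrm{Lin}-Th^2$. Here $\sigma\ge r$, so $Th^2\le b^{-2C_2}T^r\le\mathrm{Lin}$. Again $R_T(f)\ge\mathrm{Lin}$. \qed

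\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $r=r_K$ and $f\in\F$. Since $F_r$ is nondecreasing and $F_r(0)\ge0$, we have $0=a_0\le\dots\le a_K=(1-r)/\beta$. Cubes of different grids $\Pc_k$ are regarded as distinct.

\paragraph{Step 1: Locality.}
In the square case, condition the exponential weights on the event that the random construction reaches a cube $Q$. The conditional law inside $Q$ changes only in rounds with $x_t\in Q$. Let $\pi_Q$ be the conditional probability that $Q$ is subdivided, with $\pi_Q=0$ on $\Pc_K$. Let $U_Q$ be the mean polynomial given that it is not. Then
\[
v_t(x)=\sum_{k=1}^K\pi_{Q_1}\cdots\pi_{Q_{k-1}}(1-\pi_{Q_k})\,U_{Q_k}(x),\qquad x\in Q_k\in\Pc_k .
\]
In both cases the prediction therefore depends on $O(1)$ numbers in each of $K$ cubes, and a round changes only those numbers.

The update rule runs the algorithm exactly and writes these numbers to the registers, rounded to multiples of $T^{-3}$. This takes $CL$ bits per register and changes the total loss by at most $C$. We now analyze the exact algorithm.

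\paragraph{Step 2: The comparator.}
Fix $k$, and let $E_{(m)}$ be the $m$-th largest value of $E(Q)$ over $\Pc_k$. Define $\mu\in[0,a_k]$ by $T^\mu=\min\{m,T^{a_k}\}$. Lemma~\ref{lem:besov}(i) and the choice of the grids give
\begin{equation}\label{eq:rank}
E_{(m)}\le C_1T^{-\beta a_k-\mu/p},\qquad m\,\frac{N_{k+1}}{N_k}\le CT^{\mu+G_r(a_k)}\quad(k<K).
\end{equation}
In particular $E(Q)\le C_1T^{r-1}$ on $\Pc_K$.

In the convex case, call every cube \emph{fine}, and on $\Pc_0$ set $P_\X=0$ and $E(\X)=1$. This preserves \eqref{eq:rank}. In the square case, call $Q\in\Pc_k$ fine if $k\ge1$ and $E(Q)\le C_1\tau$. In both cases subcubes of fine cubes are fine, and so are all cubes of $\Pc_K$.

Let $P(x)=P_Q(x)$, where $Q$ is the first fine cube that contains $x$, and let $\zeta=f-P$. For $Q'\in\Pc_{k+1}$ inside $Q\in\Pc_k$, compare $Z_{Q'}$ with $P_{Q'}-P_Q$ if $Q$ is fine, and with $0$ otherwise. Along the cubes containing $x$, these comparators sum to $P_{Q_K}(x)-P(x)$.

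\paragraph{Step 3: Linearized regret.}
The polynomial $P_{Q'}-P_Q$ is bounded by $2E(Q)$ on $Q'$. By equivalence of norms its coefficients are at most $CE(Q)$, which is at most $H$ when $Q$ is fine. Let $n_{Q'}$ be the number of inputs in $Q'$. At most $KT$ cubes are visited, so Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:chain}
\sum_tg_t\big(z_t-\zeta(x_t)\big)\le C+C_1T^r+CL\sum_{k=0}^{K-1}\ \sum_{Q\in\Pc_k\text{ fine}}E(Q)\sum_{Q'\in\Pc_{k+1},\,Q'\subset Q}\sqrt{n_{Q'}} .
\end{equation}
Fix $k$, consider the cubes of $\Pc_k$ with ranks in $[m,2m)$, and let $\sigma=\sigma_r(a_k,\mu)$. By \eqref{eq:rank} and \eqref{eq:sigma}, the fine ones have $E(Q)\le C_1T^{r-(1+\sigma)/2}$. By Cauchy--Schwarz, the sum of $\sqrt{n_{Q'}}$ over all their subcubes is at most
\[
\min\big\{T,\ CT^{(1+\mu+G_r(a_k))/2}\big\}\le CT^{(1+\sigma)/2}.
\]
Here we used the first term if $\sigma>1$, and \eqref{eq:G} if $\sigma\le1$. So each dyadic range of ranks contributes at most $CT^r$. There are at most $CL$ ranges for each of $K\le L$ levels, and \eqref{eq:chain} is at most $CL^3T^r$.

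In the convex case $P=0$, and the theorem follows by convexity.

\paragraph{Step 4: The square case.}
Evaluate all functions at $x_t$ and drop the index $t$. Expanding the squares and using $2(v-P)\zeta\le\frac12(v-P)^2+2\zeta^2$ gives
\[
(v+z-y)^2-(f-y)^2\le\tfrac12\big[(v-\tilde y)^2-(P-\tilde y)^2\big]+6g(z-\zeta)+z^2+2\zeta^2 .
\]
The second term sums to at most $CL^3T^r$ by Step~3. Since $|z|\le CKL\tau$ and $|\zeta|\le C_1\tau$, the last two sum to at most $CL^4T^r$.

For the first term, $|\tilde y|\le4$ and the square loss is $1/72$-exp-concave on $[-2,2]$. The regret of exponential weights against an expert of prior mass $\omega$ is therefore at most $72\ln(1/\omega)$ \cite[Section~3.3]{CL06}. Some expert within $1/T$ of $P$ has
\[
\ln(1/\omega)\le CL\Big(N_1+\sum_{k=1}^{K-1}m_k\frac{N_{k+1}}{N_k}\Big),
\]
where $m_k$ is the number of cubes of $\Pc_k$ that are not fine. We have $N_1\le CT^r$ because $a_1=r$.

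If $m_k\ge1$, apply \eqref{eq:rank} with $m=m_k$. It gives $T^{-\beta a_k-\mu/p}>\tau$, so $\sigma_r(a_k,\mu)=r$. Then \eqref{eq:G} gives $\mu+G_r(a_k)\le r$, and hence $m_kN_{k+1}/N_k\le CT^r$. So the first term sums to at most $CL^2T^r$. \qed

\section{Proof of Corollary~\ref{cor:levels}}

By Theorem~\ref{thm:lower}, it is necessary that $\underline r_K-r_\infty\le C'\log L/L$, with $C'$ depending also on $A$. By Theorem~\ref{thm:upper}, it is sufficient that $K\le L$ and $r_K-r_\infty\le c'\log L/L$ for a small constant $c'>0$.

Put $r=r_\infty+\xi$. Then $r_K\le r$ if and only if $F_r^K(0)\ge(1-r)/\beta$. We count the iterations needed as $\xi\to0$, and then take $\xi\asymp\log L/L$.

\paragraph{Case $s\ge d/2$.}
Let $a_\infty=0$ in the convex case and $a_\infty=r_\infty$ in the square case. Then $F_r(0)-a_\infty$ equals $2\xi$ or $\xi$, while the target exceeds $a_\infty$ by an amount of constant order. From \eqref{eq:F},
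\[
F_r(a)-a_\infty\ge c\,\xi+\kappa(a-a_\infty)
\]
for a constant $c\in[1,2]$, with equality when $\xi$ and $a-a_\infty\ge0$ are below a positive constant. If $s>d/2$, then $\kappa>1$ and the number of iterations is $\log(1/\xi)/\log\kappa+O(1)$. If $s=d/2$, then $\kappa=1$ and it is $\Theta(1/\xi)$.

\paragraph{Case $s<d/2$.}
The lower bound follows from the formula for $\underline r_K$. For the upper bound,
\[
F_r(a)-1\ge\max\{2\xi+2\alpha(a-1),\ p\xi+\alpha p(a-1)\}.
\]
By the first term, the orbit passes $1$ within $\log(1/\xi)/\log(1/2\alpha)+O(1)$ steps. By the second, it reaches the target within $\log(1/\xi)/\log(\alpha p)+O(1)$ further steps.

The last claim of the corollary holds because $\kappa$ and $\alpha p$ are both at most $1+\max\{p,2\}\beta$. \qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\paragraph{Step 1: The partitions.}
Regard the cubes coarser than the initial grid as split at time $0$. By induction on the depth, each cube is created and split in $\Pc_{k+1}$ no later than in $\Pc_k$. So $\Pc_{k+1}$ always refines $\Pc_k$.

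Let $k\ge1$. There are at most $N_k$ splits in $\Pc_k$, so the set $\mathcal Q_k$ of cubes that ever belong to it has at most $(2^d+1)N_k$ elements. Each has volume at most $1/N_k$. H\"older's inequality at each depth and Lemma~\ref{lem:besov}(i) give
\begin{equation}\label{eq:sumE}
\sum_{Q\in\mathcal Q_k}E(Q)\le C\sum_{j:\,2^{jd}\ge N_k}N_k^{1-1/p}2^{-j\eps}\le CN_k^{1-\alpha}.
\end{equation}

A cube $Q\in\mathcal Q_k$ of depth less than $J$ is used in at most $2T/N_k$ rounds. Up to its last use, every input in $Q$ was counted by $Q$ or one of its ancestors, so there are at most $2(J+1)T/N_k$ such inputs. Each split of $Q$ or of a subcube in $\Pc_{k+1}$ consumes at least $T/N_{k+1}$ of them. Also, $Q$ contains at most $N_{k+1}/N_k$ initial cubes of $\Pc_{k+1}$. Hence $Q$ is paired with at most $CJN_{k+1}/N_k$ cubes of $\Pc_{k+1}$.

\paragraph{Step 2: Regret.}
Use the comparators $P_{Q_{k+1}}-P_{Q_k}$, with $P_{Q_0}=0$, as in Appendix~\ref{app:upper}. They vanish when $Q_k$ has depth $J$, and such a cube has $E(Q_k)\le C_1/T$. Lemma~\ref{lem:scalar}, Cauchy--Schwarz and \eqref{eq:sumE} give
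\begin{align*}
R_T(f)&\le CL\sqrt{N_1T}+CL\sum_{k=1}^{K-1}\sum_{Q\in\mathcal Q_k}E(Q)\sqrt{\frac{JN_{k+1}}{N_k}\cdot\frac T{N_k}}+\frac{2T}{N_K}\sum_{Q\in\mathcal Q_K}E(Q)+C\\
&\le CL\sqrt T+CL\sqrt{JT}\sum_{k=1}^{K-1}N_k^{-\alpha}\sqrt{N_{k+1}}+CTN_K^{-\alpha}.
\end{align*}
We have $N_{k+1}\le CN_k^{2/p}\le CN_k^{2\alpha}$, $N_K\ge T/(4^dJ)$ and $\alpha>1/2$. So $R_T(f)\le CL^3\sqrt T$. Rounding the stored coefficients costs at most $C$, as before.

\paragraph{Step 3: Accesses.}
Store one counter for each pair $(k,Q)$. One read then tells whether $Q$ has been split in $\Pc_k$. Among the cubes that contain $x_t$, ordered by depth, the split ones form an initial segment. So $Q_K$ is found in $O(\log J)$ reads by binary search on the depth, as in \cite{W83}.

For each $k<K$, store with $Q_K$ the depth of $Q_k$ found at the previous visit to $Q_K$, initially $0$. Scan downwards from that depth, and store the new one. Stored depths only increase. Apart from $O(K)$ accesses per round, the scans therefore take at most $KJ|\mathcal Q_K|\le2KT$ steps in total.

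Reading and updating the $K$ polynomials and $K$ counters takes $O(K)$ further accesses. The average is thus $O(K+\log J)$, with an absolute constant. \qed

\section{Proofs of the auxiliary lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:besov}]
(i) Let $Q\in\D_j$, and let $M_l(Q)$ be the largest $|\gamma_{l,k}|$ among the wavelets of level $l$ that meet $Q$. Replace each wavelet of level $l\le j$ by its Taylor polynomial on $Q$, and drop the finer levels. This gives
\[
E(Q)\le C\sum_l\min\{1,2^{(l-j)S}\}M_l(Q).
\]
A wavelet of level $l$ meets at most $C\max\{1,2^{(j-l)d}\}$ cubes of $\D_j$, and $\|\gamma_{l,\cdot}\|_p\le2^{-l\eps}$. So the $\ell^p$ norm of $E$ over $\D_j$ is at most
\[
C\sum_{l\le j}2^{(l-j)(S-d/p)}2^{-l\eps}+C\sum_{l>j}2^{-l\eps}\le C2^{-j\eps},
\]
because $S-d/p>\eps$.

(ii) Let $f=\sum_Qc_Q\phi_Q$. For $l\le j$, H\"older's inequality and bounded overlap give $\|\gamma_{l,\cdot}\|_p\le C2^{ld/p}\|f\|_p\le C\|\phi\|_\infty hm^{1/p}2^{(l-j)d/p}$. For $l>j$, at most $Cm2^{(l-j)d}$ coefficients are nonzero. By the vanishing moments, each is at most $C\|\phi\|_{C^S}h2^{-(l-j)S}$. Hence
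\[
2^{l\eps}\|\gamma_{l,\cdot}\|_p\le C\|\phi\|_{C^S}\,h\,2^{j\eps}m^{1/p}\min\{2^{(l-j)s},2^{-(l-j)(S-s)}\},
\]
and we sum over $l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
The feasible set in \eqref{eq:G} is $0\le\mu\le\min\{a,\,p(1-r-\beta a)\}$. If $p>2$, the objective is decreasing in $\mu$, so the right endpoint is optimal. In the convex case with $p\le2$ it is nondecreasing, so $\mu=0$ is optimal. In the square case with $p\le2$, the optimum is $\mu^*=\frac p2(1-r-2\beta a)$ clipped to $[0,a]$, with value $\max\{r-a,\ r-\mu^*,\ r-2\mu^*/p\}$. Substitution gives \eqref{eq:F} in each case.

The map $r\mapsto\beta F_r^K(0)+r-1$ is continuous and strictly increasing, and it is positive at $r=1$. At $r=r_\infty$, the map $F_r$ has a fixed point $a_\infty\ge0$. If $\alpha\ge1/2$, it is $0$ in the convex case and $r_\infty$ in the square case. If $\alpha<1/2$, it is $1$. In each case $\beta F_{r_\infty}^K(0)\le\beta a_\infty<1-r_\infty$, so the map is negative at $r_\infty$.
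\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
We use a variant of unnormalized exponentiated gradient \cite{KW97}. For $0<\eta\le1/2$, let $w_1=HT^{-3}$ and $w_{t+1}=\min\{H,\,w_t(1-\eta g_t)\}$. For $c\in[0,H]$, put $\Psi(w)=c\ln(c/w)-c+w\ge0$. Capping at $H$ does not increase $\Psi$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Hence $\Psi(w_{t+1})-\Psi(w_t)\le-\eta g_t(w_t-c)+c\eta^2$, and
\[
\sum_{t\le n}g_t(w_t-c)\le\frac{HT^{-3}+3c\ln T}\eta+c\eta n .
\]
For each $\eta\in\{2^{-1},\dots,2^{-L}\}$, run one copy on $(g_t)$ and one on $(-g_t)$. Output the sum of the first copies minus the sum of the second. Given $|c|\le H$, compare the copy with the sign of $c$ and $\eta\asymp n^{-1/2}$ with $|c|$, and compare every other copy with $0$. Adding the inequalities proves the lemma.
\end{proof}

\end{document}
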